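\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\T}{\mathbb T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\yr}{y_{ref}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Energy-optimal predictive control of linear and nearly linear port-Hamiltonian systems: Must the horizon grow with the energy level?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider energy-optimal model predictive control (MPC), without terminal ingredients, of a discrete-time SISO port-Hamiltonian system with bounded input and the state constraint $H(x)\le C$. The available stability guarantee needs a horizon that grows with the energy level $C$. We show that this growth is unnecessary for stabilizable linear systems whose cost has no zero on the unit circle and whose optimal steady-state input is interior. One horizon works for all $C$ above a fixed level and all admissible initial states, including those on the constraint. The residual error is exponentially small in the horizon. We then give an explicit index that governs nonlinear perturbations of these systems. If it is negative in all lossless directions, a single horizon still works under sufficiently $C^1$-small port-Hamiltonian perturbations. If it is positive in one direction, there is an arbitrarily small perturbation for which all long horizons below a constant times $\sqrt C$ fail. Without the state constraint, the controller then drives the stored energy to infinity. This happens for a resonant lossless system with three states.
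\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) systems describe physical processes in terms of stored, dissipated and exchanged energy \cite{SJ}. The energy supplied through the port is thus a natural control cost. Its minimization leads to singular optimal control problems with turnpike behavior, both in continuous time \cite{SPFWM} and, through the difference and differential representation \cite{MMMN}, in discrete time \cite{SSSW}. A combination with funnel MPC is studied in \cite{KKB}.

Singh, Schaller, Faulwasser and Worthmann \cite{SSFW} use supplied energy plus a tracking error as the stage cost of an MPC scheme, and bound the average distance of the closed loop from a turnpike set $\Y$. Their state is confined to a sublevel set $\X_C=\{H\le C\}$ of the Hamiltonian. The horizon in \cite[Theorem 3.9]{SSFW} is tied to the time needed to reach $\Y$ from $\X_C$, and \cite[Remark 3.10]{SSFW} concludes that a larger $C$ has to be paid for by a longer horizon. We ask whether this trade-off belongs to the controller or only to its analysis.

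Existing theory does not settle this, even for linear systems. If there is a lossless mode, a bounded input needs about $\sqrt C$ steps to remove the energy $C$. The optimal cost is then cubic in the state, while the stage cost is quadratic. Horizon estimates based on cost controllability \cite{GMTT,BGW} or on turnpikes \cite{Gr,GS} therefore deteriorate as $C$ grows. Likewise, the regions certified recently in \cite{PSFL} consist of states that can reach a fixed neighborhood of the target within the horizon. Global stability with a fixed horizon is obtained for neutrally stable linear systems in \cite{JDY,KYJD}. These works design a cubic control Lyapunov function as terminal cost and have no state constraint. In our problem the cost is prescribed, the input is not penalized, and the state constraint may be active throughout a prediction that never comes near the target.

In this work, we first prove that the trade-off is absent for linear pH systems that satisfy Assumption~\ref{as}: stabilizability, no zero on the unit circle, and an interior steady-state input. One horizon gives a pointwise practical stability estimate on all of $\X_C$, uniformly for $C$ above a fixed level (Theorem~\ref{th:lin}). The main difficulty is the state constraint. Reducing the tracking error can require adding energy, and on the constraint the controller must first make room for it. We show that repeated replanning does not waste this room.

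Second, we show that the trade-off can be real for nonlinear systems arbitrarily close to these linear ones. At high energy, MPC acts as a relay. Apart from borderline cases, the sign of the mean power supplied by this relay decides whether a single horizon survives small nonlinear perturbations (Theorem~\ref{th:nl}).

The paper is organized as follows. Section~\ref{se:pre} states the problem. Sections~\ref{se:lin} and \ref{se:nl} treat linear systems and their perturbations. Section~\ref{se:ex} gives two examples, and Section~\ref{se:con} concludes.

\medskip\noindent{\bf Notation:} We write $s_+=\max\{s,0\}$ and $s\wedge s'=\min\{s,s'\}$. Norms are Euclidean. The constants $K,\kappa>0$ and $\theta\in(0,1)$, and those in $O(\cdot)$, may change from line to line. They depend on the problem data and on a lower bound $C_0$ for $C$, but not on $N$, $C$ or the initial state.

\section{Preliminaries and problem description}\label{se:pre}
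\emph{Difference and differential representation:} Let $H(x)=\frac12x^\top Qx$ with $Q\succ0$. After the change of variables $x\mapsto Q^{1/2}x$ we have $Q=I$. For $J(x)=-J(x)^\top$ and $R(x)=R(x)^\top\succeq0$, put $J_1=I-\frac12(J-R)$, $J_2=I+\frac12(J-R)$ and $F(x)=J_1^{-1}(x)J_2(x)x$. The pH system of \cite{SSFW} is
\[
x_{k+1}=F(x_k)+bu_k,\qquad y_k=b^\top F(x_k)+\tfrac12\|b\|^2u_k,
\]
with $x_k\in\R^n$ and $u_k\in\R$. It satisfies
\begin{equation}\label{eq:bal}
u_ky_k=H(x_{k+1})-H(F(x_k)),\qquad H(x)-H(F(x))=\|R^{1/2}(x)J_1^{-1}(x)x\|^2\ge0 .
\end{equation}

\emph{Problem description:} Let $\U$ be a compact interval with $0\in\operatorname{int}\U$, and let $C\in(0,\infty]$. For $x_0\in\X_C$ consider
\begin{equation}\label{ocp}\tag{E-OCP}
\min\ \cJ_N(x_0,u)=\sum_{k=0}^{N-1}u_ky_k+|c^\top x_k-\yr|^2\quad\text{s.t.}\quad u_k\in\U,\ \ x_{k+1}\in\X_C .
\end{equation}
By \eqref{eq:bal}, $u=0$ is always admissible, so a minimizer exists if $F$ is continuous. We call an optimal trajectory a \emph{plan}. At each time $t$, MPC applies the first input of a plan that starts at the closed-loop state $x_t$. With $\tilde l(x)=H(x)-H(F(x))+|c^\top x-\yr|^2$, the turnpike set of \cite{SSFW} is $\Y=\{x\in\X_C\mid\tilde l(x)=0\}$, and
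\[
\cJ_N(x_0,u)=\sum_{k=0}^{N-1}\tilde l(x_k)+H(x_N)-H(x_0).
\]
The term $H(x_N)$ affects the minimizer, and we keep it throughout.

Let $b\neq0$. A step from $x\in\X_C$ is \emph{forced} if no input in $\U$ leads into $\operatorname{int}\X_C$. In that case $u=0$ minimizes $\|F(x)+bu\|$ over $\U$. Hence $b^\top F(x)=0$, and $u=0$ is the only admissible input. All admissible trajectories from $x_0$ share their initial forced steps. After these steps Slater's condition holds, because $u=0$ keeps the state in $\operatorname{int}\X_C$.

\emph{Linear systems:} For constant $J,R$ we have $F(x)=Ax$, where $\|A\|\le1$ and $-1$ is not an eigenvalue of $A$. The quadratic part of $\tilde l$ is $q(z)=z^\top Gz$ with $G=\frac12(I-A^\top A)+cc^\top$.

\begin{assumption}\label{as}
(i) The pair $(A,b)$ is stabilizable. (ii) If $(z,v)\in\mathbb C^n\times\mathbb C$, $|\omega|=1$, $\omega z=Az+bv$ and $Gz=0$, then $(z,v)=0$. (iii) The minimizer $(\bar x,\bar u)$ of $\tilde l$ on $\{(x,u)\in\R^n\times\R\mid x=Ax+bu\}$, which is unique by (ii), satisfies $\bar u\in\operatorname{int}\U$.
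\end{assumption}

Condition (ii) excludes harmonic motions that are both lossless and invisible in $c^\top x$, and it implies $b\ne0$. We do not need $\bar x\in\Y$. This inclusion does hold under the cheap approximate invariance of \cite[Assumption 3.5]{SSFW}: by convexity, time averages of the trajectories assumed there accumulate at a steady state in $\Y$.

Put $z=x-\bar x$ and $v=u-\bar u$. There is a multiplier $p$ with $\nabla\tilde l(\bar x)=(I-A)^\top p$ and $b^\top p=0$. Thus $\tilde l(x_k)=\tilde l(\bar x)+p^\top(z_k-z_{k+1})+q(z_k)$, and \eqref{ocp} has the same minimizers as
\[
W_N(z_0)=\min\ \sum_{k=0}^{N-1}q(z_k)+\Phi(z_N),\qquad \Phi(z)=\tfrac12\|z-z_f\|^2,\quad z_f=p-\bar x .
\]
The vector $z_f$ is linear in $\yr$.

The damping feedback $u=-b^\top Ax/\|b\|^2$ gives the contraction $A_d=(I-bb^\top/\|b\|^2)A$. It is Schur stable. Indeed, $A_dx=\omega x$ with $|\omega|=1$ forces $Ax=\omega x$, $A^\top x=\bar\omega x$ and $b^\top x=0$, so $x=0$ by (i).

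We use the strict Kalman--Yakubovich--Popov lemma \cite{Ra} in the following form. If $q((\omega I-A_d)^{-1}b)>0$ for all $|\omega|=1$, with $q$ extended as a Hermitian form, then there is a quadratic form $S$ such that $q(z)+S(z)-S(A_dz+bv')$ is positive definite in $(z,v')$. The hypothesis follows from (ii). Hence
\begin{equation}\label{eq:kyp}
\tilde q(z,v):=q(z)+S(z)-S(Az+bv)\ge\kappa(\|z\|^2+v^2).
\end{equation}
If $z_0=z_N=0$ and all $q(z_k)$ vanish, then \eqref{eq:kyp} gives $v=0$. So the cost is strictly convex in the inputs, and plans are unique.

\emph{Lossless modes:} Let $E$ be the real spectral subspace of $A$ for the eigenvalues of modulus one, and let $\Pi$ be the orthogonal projection onto $E$. Since $A$ is a contraction, $E^\perp$ is invariant, $A|_E$ is orthogonal and $A|_{E^\perp}$ is Schur stable. The map $X\mapsto A^\top XA$ on symmetric matrices is power bounded. By the mean ergodic theorem, the limit
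\[
P=\lim_{m\to\infty}\frac1m\sum_{k=0}^{m-1}(A^\top)^kGA^k=\lim_{m\to\infty}\frac1m\sum_{k=0}^{m-1}(A^\top)^kcc^\top A^k
\]
exists, and there is a quadratic form $\phi$ such that
\begin{equation}\label{eq:cob}
q(z)=\|z\|_P^2+\phi(z)-\phi(Az),\qquad \sum_{k=0}^{m-1}(A^\top)^kGA^k=mP+O(1).
\end{equation}
Here $\|z\|_P^2=z^\top Pz$ is the mean of $|c^\top A^kz|^2$. From $A^\top PA=P$ we get $P=P\Pi$ and $PA=AP$. Moreover, $P$ is positive definite on $E$. Otherwise $\ker P$ would contain an eigenvector $z$ of $A|_E$, and $z^*Gz=z^*Pz=0$ would contradict (ii).

Along any solution of $z_{k+1}=Az_k+bv_k$ with $|v_k|\le\operatorname{diam}\U$, the seminorm $\|z_k\|_P$ changes by $O(1)$ per step, and
\begin{align}
q(z_k)&=\|z_k\|_P^2+\phi(z_k)-\phi(z_{k+1})+O(1+\|z_k\|),\label{eq:avg}\\
\|(I-\Pi)z_k\|&\le K\theta^k\|(I-\Pi)z_0\|+K.\label{eq:st}
\end{align}
By \eqref{eq:st} we can fix $K_s$ such that $\|(I-\Pi)z_t\|\le K_s$ for all $t\ge K(\log\|z_0\|)_+$. We call a closed loop \emph{relaxed} if this bound holds for all $t\ge0$.

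Finally, let $\T$ be the closure of the powers of $A|_E$. It is a compact abelian Lie group with finitely many components. By the Kronecker--Weyl theorem, the empirical measures of $A^k|_E,\dots,A^{k+m-1}|_E$ converge weakly to its Haar probability measure $dg$ as $m\to\infty$, uniformly in $k$.

\section{Closed-loop stability with a single horizon}\label{se:lin}
In this section the system is linear, Assumption~\ref{as} holds, $C_0>H(\bar x)$ is fixed and $C\in[C_0,\infty]$. The horizon $N$ exceeds a threshold that is independent of $C$. After two cost bounds, we treat bounded states, states up to order $N^2$, and larger states. Theorem~\ref{th:lin} combines the three ranges.

\begin{lemma}[Cost bounds]\label{le:cost}
(a) There is $K_0\ge1$ such that, for $\bar x+z\in\X_C$, $\rho=1+\|z\|$, $L=\lceil K_0\rho\rceil$ and all $m$,
\begin{equation}\label{eq:up}
W_m(z)\le\|z\|_P^2\sum_{k=0}^{m-1}(1-k/L)_++K\rho^2 .
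\end{equation}
(b) Let $z_{k+1}=Az_k+bv_k$, $|v_k|\le\operatorname{diam}\U$ and $\varrho=\max_{k\le N}\|z_k\|$. Then
\[
\varrho\le K(1+\|(I-\Pi)z_0\|)\qquad\text{or}\qquad\varrho^2(\varrho\wedge N)\le K\sum_{k=0}^{N-1}q(z_k).
\]
In particular, all states of the plan from $z$ have norm $O(\rho)$.
\end{lemma}
\begin{proof}
(a) Split $x=\bar x+z$ into $L$ equal parts. Let part $j\in\{0,\dots,L-1\}$ evolve freely until time $j$, and apply the damping feedback to it afterwards. The sum is the trajectory
\[
x_k'=(1-k/L)_+A^kx+\frac1L\sum_{j<k\wedge L}A_d^{k-j}A^jx,\qquad\|x_k'\|\le\|x\| .
\]
Its input and its second term are bounded by $KK_0^{-1}\theta^{(k-L)_+}$.

From time $L$ on, add the average of $L'$ copies of the trajectory $\bar x-A_d^k\bar x$, started from zero with delays $0,\dots,L'-1$. The states and inputs of this average lie within $K/L'$ of the segments $[0,\bar x]$ and $[0,\bar u]$, and they converge exponentially to $(\bar x,\bar u)$. For large fixed $K_0$ and $L'$, the resulting trajectory is admissible. It satisfies $z_k=(1-k/L)A^kz+O(1)$ for $k\le L$, and $\|z_k\|\le K\theta^{k-L}$ afterwards. Summing \eqref{eq:avg} over $k<m\wedge L$ gives \eqref{eq:up}.

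(b) Suppose that the first alternative fails for a large $K$. By \eqref{eq:st}, $\|z_k\|_P\ge\kappa\varrho$ at a maximizing index. So $\|z_k\|_P\ge\kappa\varrho/2$ at $m\ge\kappa(\varrho\wedge N)$ consecutive indices below $N$. By \eqref{eq:avg}, these indices contribute at least $\kappa m\varrho^2-K\varrho^2-Km\varrho$. For large $\varrho$ and $N$ this gives the second alternative. The last claim follows because $W_N(z)\le K\rho^2(\rho\wedge N)$ by (a).
\end{proof}

Bounded states are handled by the usual exponential turnpike argument, cf.\ \cite{DGSW,GS,GZ}. We include it because we need constants that are independent of $C$.

\begin{proposition}[Bounded states]\label{pr:low}
Fix $\bar\rho>0$. For large $N$, every closed loop with $\sup_t\|z_t\|\le\bar\rho$ satisfies $\|z_t\|\le K\theta^t\|z_0\|+K\theta^N\|z_f\|$. The constants and the threshold for $N$ may depend on $\bar\rho$.
\end{proposition}
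\begin{proof}
Let $z',z''$ be small, and suppose that some input sequence of length $l\ge n$ steers $z'$ to $z''$. Then $z''-A_d^lz'$ lies in the controllable subspace. The feedback $v=-b^\top Az/\|b\|^2$, corrected in the last $n$ steps, thus gives an admissible connection with
\begin{equation}\label{eq:con}
\textstyle\sum\tilde q\le K(\|z'\|^2+\|z''\|^2).
\end{equation}
Let $(z_k^*,v_k^*)$ be the plan from $z$, where $\|z\|\le\bar\rho$. We have $W_N(z)\le K(\|z\|^2+\|z_f\|^2)$, by the same feedback for small $z$ and by \eqref{eq:up} otherwise. Since $\Phi(z_N^*)\le W_N(z)$, the same bound holds for $\|z_N^*\|^2$, and hence for $\sum_k\tilde q(z_k^*,v_k^*)$.

Each segment of the plan minimizes $\sum\tilde q$ among admissible segments with the same length and endpoints. Therefore \eqref{eq:con} holds for every segment of length at least $n$; if an endpoint is not small, it follows from the bound just obtained. For $\sigma_i=\sum_{k=i}^{N-i}\|z_k^*\|^2$ and $N-2i\ge n$, we get $\sigma_i\le K(\sigma_i-\sigma_{i+1})$. It follows that
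\[
\|z_k^*\|^2\le K\theta^N(\|z\|^2+\|z_f\|^2)\qquad\text{for }|k-N/2|\le n+1 .
\]
Let $\Sigma_t$ be the sum of $\tilde q$ over the first $m=\lfloor N/2\rfloor$ steps of the plan at time $t$. Then $\kappa\|z_t\|^2\le\Sigma_t\le K\|z_t\|^2+K\theta^N\|z_f\|^2$. Compare the first $m$ steps of the next plan with the segment that follows the old plan for $m-n$ steps and then joins the new one by \eqref{eq:con}. This gives
\[
\Sigma_{t+1}\le\Sigma_t-\kappa\|z_t\|^2+K\theta^N(\|z_t\|^2+\|z_f\|^2)\le(1-\kappa)\Sigma_t+K\theta^N\|z_f\|^2
\]
for large $N$. Iteration proves the claim.
\end{proof}

For larger states, the plan need not approach $\bar x$, and $W_N$ oscillates with the phases of the lossless modes. We remove this oscillation at both ends of the plan. Let $\xi_t$ be the terminal state, in $z$-coordinates, of the plan at time $t$. Define
\[
\cL_t=W_N(z_t)-\phi(z_t)+\phi(\xi_t),\qquad\rho_t=1+\|z_t\| .
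\]

\begin{proposition}[States up to order $N^2$]\label{pr:mid}
There are $\rho_*\ge2$ and $\epsilon>0$ such that every relaxed closed loop satisfies
\begin{align*}
\kappa\rho_t^2(\rho_t\wedge N)\le\cL_t&\le K\rho_t^2(\rho_t\wedge N)&&\text{if }\rho_t\ge\rho_*,\\
\cL_{t+1}&\le(1-\kappa/\rho_t)\cL_t&&\text{if }\rho_*\le\rho_t\le\epsilon N^2 .
\end{align*}
\end{proposition}
\begin{proof}
Write $\rho=\rho_t$. The first line follows from Lemma~\ref{le:cost}, since the $\phi$-terms are $O(\rho^2)$. For the second, let $\rho_*\le\rho\le N^2$.

\emph{Step 1: Consecutive plans are close.} Shift the plan at time $t$ and append $u=0$. This candidate for time $t+1$ ends at $\xi^+=A\xi_t-b\bar u$, and its cost is
\begin{equation}\label{eq:cand}
W_{N-1}(z_{t+1})+q(\xi_t)+\Phi(\xi^+)-\Phi(\xi_t).
\end{equation}
If $\xi'$ is the penultimate state of the new plan, then
\[
W_N(z_{t+1})\ge W_{N-1}(z_{t+1})+q(\xi')+\Phi(\xi_{t+1})-\Phi(\xi').
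\]
Let $\delta_k$ be the difference between the candidate and the new plan, and let $\varrho=\max_k\|\delta_k\|$. The two displays show that the candidate is suboptimal by at most $K\rho\varrho$. The cost is a convex quadratic on a convex set, so the suboptimality is at least $\sum_{k<N}q(\delta_k)$. Since $\delta_0=0$ and $\varrho\le KN$, Lemma~\ref{le:cost}(b) gives $\varrho\le K$ or $\varrho^3\le K\rho\varrho$. Hence $\|\xi_{t+1}-A\xi_t\|\le K\sqrt\rho$.

In \eqref{eq:cand} we have $W_{N-1}(z_{t+1})=W_N(z_t)-q(z_t)$, and $\Phi(\xi^+)-\Phi(\xi_t)\le K\rho$ because $\|A\|\le1$. Applying \eqref{eq:avg} to $q(z_t)$ and \eqref{eq:cob} to $q(\xi_t)$, we obtain
\begin{equation}\label{eq:dec}
\cL_{t+1}-\cL_t\le\|\xi_t\|_P^2-\|z_t\|_P^2+K\rho^{3/2}.
\end{equation}

\emph{Step 2: The plan makes progress.} Let $z_0^*,\dots,z_N^*$ be the plan at time $t$, and put $w_m=W_m(z_{N-m}^*)-\phi(z_{N-m}^*)$. By \eqref{eq:avg} and \eqref{eq:up},
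\[
w_m-w_{m-1}=\|z_{N-m}^*\|_P^2+O(\rho),\qquad w_m\le m\|z_{N-m}^*\|_P^2+K\rho^2 .
\]
Let $L=\lceil K_0\rho\rceil$, $m_1=L\wedge N$ and $m_0=\lceil\sqrt\rho\,\rceil\le m_1$. For $2\le m\le m_1$, the two relations give
\[
\frac{w_{m-1}}{m-1}\le\frac{w_m}m+\frac{K\rho^2}{m(m-1)},\qquad\text{and therefore}\qquad\frac{w_{m_0}}{m_0}\le\frac{w_{m_1}}{m_1}+K\rho^{3/2}.
\]
Summing the first relation over $m\le m_0$ yields $w_{m_0}/m_0\ge\|\xi_t\|_P^2-K\rho^{3/2}$. By \eqref{eq:up},
\[
w_{m_1}\le W_N(z_t)+K\rho^2\le m_1\Big(1-\frac{m_1-1}{2L}\Big)\|z_t\|_P^2+K\rho^2 .
\]
The closed loop is relaxed, so $\|z_t\|_P\ge\kappa\rho$. Hence $\|\xi_t\|_P^2\le\|z_t\|_P^2-\kappa\rho(\rho\wedge N)+K\rho^{3/2}$. Insert this in \eqref{eq:dec}. The negative term dominates for $\rho_*\le\rho\le\epsilon N^2$ if $\rho_*$ is large and $\epsilon$ is small.
\end{proof}

Beyond order $N^2$, the problem is close to a linear program. For a unit vector $e\in E$, put
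\[
a_j=b^\top PA^{j+1}e,\qquad h_j=b^\top A^{j+1}e .
\]
Starting from a large multiple of $e$, the input $u_j$ changes $\|x\|_P$ by about $a_ju_j/\|e\|_P$ and $\|x\|$ by about $h_ju_j$. We first construct a relay that decreases both.

\begin{lemma}[Reference relay]\label{le:ref}
There is $\eta>0$ with the following property. For every unit vector $e\in E$ there are $\hat\lambda\in[\eta,1/\eta]$ and minimizers $\hat u_j$ of $(a_j+\hat\lambda h_j)u$ over $\U$ such that
\begin{equation}\label{eq:ref}
\max\Big\{\sum_{j=k}^{l-1}a_j\hat u_j,\ \sum_{j=k}^{l-1}h_j\hat u_j\Big\}\le K-\eta(l-k)\qquad\text{for all }k\le l .
\end{equation}
\end{lemma}
\begin{proof}
On $\T$, let $a(g)=b^\top Pge$, $h(g)=b^\top ge$ and $f_\alpha=(1-\alpha)a+\alpha h$ for $\alpha\in[0,1]$. We have $f_\alpha(g)=b^\top g((1-\alpha)Pe+\alpha e)$, which is not identically zero by stabilizability. By compactness, the concave function $\psi(\alpha)=\int\min_{u\in\U}f_\alpha u\,dg$ satisfies $\psi\le-\kappa$, uniformly in $e$. Let $\hat\alpha$ maximize $\psi$ on $[\eta,1-\eta]$. Choose a supergradient $D$ at $\hat\alpha$ with $D(\alpha-\hat\alpha)\le0$ on this interval.

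Let $\varphi(s)=\min\U$ for $s>0$ and $\varphi(s)=\max\U$ otherwise. Define $u^\pm=\varphi(\pm h)$ on the components of $\T$ where $f_{\hat\alpha}\equiv0$, and $u^\pm=\varphi(f_{\hat\alpha})$ on the others. On the latter, the zero set of $f_{\hat\alpha}$ is null by analyticity. Where $f_{\hat\alpha}=0$, the function $h-a$ has the sign of $h$. So the one-sided derivatives of $\psi$ at $\hat\alpha$ are $\int(h-a)u^\pm dg$, and some convex combination $\hat u$ of $u^+$ and $u^-$ has $\int(h-a)\hat u\,dg=D$. Then
\[
\int f_\alpha\hat u\,dg=\psi(\hat\alpha)+D(\alpha-\hat\alpha)\le-\kappa\qquad\text{for }\alpha\in\{\eta,1-\eta\}.
\]
For small $\eta$, the integrals of $a\hat u$ and $h\hat u$ are thus at most $-\kappa/2$. Put $\hat\lambda=\hat\alpha/(1-\hat\alpha)$ and $\hat u_j=\hat u(A^{j+1}|_E)$.

It remains to show that averages over long windows converge to these integrals, uniformly in $e$ and in the position of the window. It suffices to treat $f\varphi(w)$ on one component, where $f$ and $w$ are linear functions of the matrix $g$ and $f$ ranges over a bounded set. Take any sequence of such pairs, and any windows whose lengths tend to infinity. After passing to a subsequence and rescaling $w_i$ by positive factors, we have $f_i\to f$, and on the component either $w_i\equiv0$ or $w_i\to w\not\equiv0$. In the first case the integrands converge uniformly. In the second they are bounded and converge uniformly outside every neighborhood of the closed null set $\{w=0\}$. In both cases, weak convergence of the empirical measures shows that averages and integrals have the same limit. This proves uniformity, and \eqref{eq:ref} follows after decreasing $\eta$.
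\end{proof}

In the next proof, the distance to the constraint plays the role of an inventory and the multipliers that of its price, as in production planning \cite{MH}. The weight of a planned input also decreases linearly along the horizon. Such a discount is imposed by design in \cite{SHMA}; here the lossless modes generate it.

\begin{proposition}[Large states]\label{pr:high}
For every $\epsilon'>0$ there is $M$ such that the following holds for all $N\ge M$ and all $C$. Every relaxed closed loop with $\|x_0\|\ge\epsilon'N^2$ satisfies $\|x_t\|_P\le\|x_0\|_P-1$ for some $t\le M$.
\end{proposition}
\begin{proof}
Otherwise there is a sequence of counterexamples with $M\to\infty$. We suppress its index, and we let constants depend on $\epsilon'$. Put $\rho=\|\Pi x_0\|\ge\kappa N^2$ and $e=\Pi x_0/\rho$, and take $\hat\lambda,\hat u_j$ from Lemma~\ref{le:ref}. Every trajectory from $x_0$ with inputs in $\U$ has $x_j=\rho A^je+O(1+j)$ and $(I-\Pi)x_j=O(1)$. Its \emph{slack} $s_j=\sqrt{2C}-\|x_j\|$ therefore obeys
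\begin{equation}\label{eq:slack}
s_{j+1}=s_j-h_ju_j+O(1/N)\qquad(j\le2N).
\end{equation}
A \emph{contact} is a time with zero slack. We index the plan made at a fixed time $t$ by absolute time $j\ge t$, and define
\[
r_{j|t}=(a_j+\hat\lambda h_j)(u_{j|t}-\hat u_j)\ge0,\qquad d_{j|t}=h_j(\hat u_j-u_{j|t}).
\]
A single index $t$ stands for $t|t$ and refers to the closed loop.

\emph{Step 1: Prices.} After its initial forced steps, the plan has Karush--Kuhn--Tucker multipliers $\pi_k\ge0$ for the constraints $H(x_k)\le C$. Put $\lambda_{j|t}=\frac1{2N}\sum_{k>j}\pi_k$. At the initial forced steps put $\lambda_{j|t}=\infty$; there $h_j=O(1/N)$. The price $\lambda_{j|t}$ is nonincreasing in $j$, changes only at contacts, and vanishes at $j=t+N$.

Let $\beta_j=1-(j-t)/N$. By \eqref{eq:cob}, the derivative of the cost with respect to $u_j$ is $2N\rho\beta_ja_j+O(\rho+N^2)$. For $k>j$, the derivative of $H(x_k)$ is $\rho h_j+O(N)$. So, if its price is finite, $u_{j|t}$ minimizes
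\begin{equation}\label{eq:kkt}
u\mapsto\Big(\beta_ja_j+\lambda_{j|t}h_j+O\big((1+\lambda_{j|t})/N\big)\Big)u
\end{equation}
over $\U$. Comparison with $\hat u_j$ gives
\begin{equation}\label{eq:key}
0\le\beta_jr_{j|t}\le(\lambda_{j|t}-\beta_j\hat\lambda)\,d_{j|t}+K(1+\lambda_{j|t})/N .
\end{equation}

\emph{Step 2: A high price forces an early contact.} Fix $k\ge t$ and $\nu\ge0$, and suppose that $\lambda_{k|t}\ge\hat\lambda-\nu/N$. For large $N$ this price is positive, so the plan has a first contact $\tau>k$. We claim that
\begin{equation}\label{eq:hoard}
s_{k|t}+\tau-k\le K(1+\nu).
\end{equation}
This is clear if the price is infinite, since then $\tau=k+1$. Otherwise the price equals $\lambda=\lambda_{k|t}$ for $k\le j<\tau$. If in addition $j-t>2\nu/\eta$, then
\[
\lambda-\beta_j\hat\lambda\ge\big((\lambda-\hat\lambda)_++\hat\lambda/2\big)\frac{j-t}N\ge\kappa(1+\lambda)\frac{j-t}N ,
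\]
and \eqref{eq:key} gives $d_{j|t}\ge-K/(j-t)$. Thus $d_{j|t}\ge-\eta/4$ for all but $K(1+\nu)$ of the indices $k\le j<\tau$. By \eqref{eq:slack} and \eqref{eq:ref},
\[
0=s_{k|t}+\sum_{j=k}^{\tau-1}\big(d_{j|t}-h_j\hat u_j+O(1/N)\big)\ge s_{k|t}+\tfrac\eta2(\tau-k)-K(1+\nu),
\]
which proves \eqref{eq:hoard}.

\emph{Step 3: Passage to the limit.} Take a diagonal subsequence along which $e$, $\hat\lambda$, $\hat u_j$ and $u_{j|t}$ converge, and $\lambda_{j|t}$ and $s_{j|t}$ converge in $[0,\infty]$, for all fixed $j\ge t$. From now on, symbols denote the limits unless we say otherwise. The input $u_{j|t}$ minimizes $(a_j+\lambda_{j|t}h_j)u$, or $h_ju$ if the price is infinite. For such minimizers, $h_ju$ is nonincreasing in the price. Hence $d_{j|t}\ge0$ at prices above $\hat\lambda$, and $d_{j|t}\le0$ at prices below $\hat\lambda$. At finite prices,
\begin{equation}\label{eq:lim}
0\le r_{j|t}\le(\lambda_{j|t}-\hat\lambda)\,d_{j|t}.
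\end{equation}
Step 2 has two consequences.
\begin{itemize}
\item[(A)] If $d_t>0$, then by \eqref{eq:key} Step 2 applies with $k=t$ and $\nu=K/d_t$. Hence $s_td_t\le K$, and there is a finite $\tau>t$ with $s_{\tau|t}=0$ and $\lambda_{j|t}\ge\hat\lambda$ for $t\le j<\tau$.
\item[(B)] The index $k_t=\min\{j\ge t\mid\lambda_{j|t}\le\hat\lambda\}$ is finite. Otherwise $d_{j|t}\ge0$ for all $j$, so $s_{j|t}\to\infty$ by \eqref{eq:ref}. But \eqref{eq:hoard} with $\nu=0$ gives $s_{j|t}\le K$ for all $j$.
\end{itemize}

\emph{Step 4: High prices cause only a finite loss.} Let $u'$ be a limit of inputs that, before the limit, are admissible from $x_t$ on the steps $t,\dots,k-1$, where $k=k_t$. We claim that
\begin{equation}\label{eq:exch}
\mathcal R_t:=\sum_{j=t}^{k-1}r_{j|t}\le\sum_{j=t}^{k-1}(a_j+\hat\lambda h_j)(u_j'-\hat u_j).
\end{equation}
We argue before the limit. On the initial forced steps the two inputs agree, so assume that step $k-1\ge t$ is not one of them. Then $\hat\lambda<\lambda_{k-1|t}<\infty$ eventually. Test the first-order condition with the variation $u_j'-u_{j|t}$ for $j<k$, and zero afterwards. For $l\le k$, the multiplier $\pi_l$ contributes $\pi_lx_{l|t}^\top(x_l'-x_{l|t})$. This is nonpositive, because $\pi_l>0$ implies $\|x_l'\|\le\|x_{l|t}\|$. The variational inequality thus persists if we lower these multipliers. Replace $\pi_l$ by $0$ for $l<k$, and $\pi_k$ by $2N(\hat\lambda-\lambda_{k|t})_+\le\pi_k$. The price in \eqref{eq:kkt} then equals $\max\{\hat\lambda,\lambda_{k|t}\}$ for all $j<k$, which tends to $\hat\lambda$. This proves \eqref{eq:exch}.

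Apply \eqref{eq:exch} at time $t+1$ with the following $u'$. It follows the plan made at time $t$ up to the first $j_0\ge\max\{k_t,t+1\}$ with $r_{j_0|t}>0$, if there is one, and it equals $\hat u$ from $j_0$ on. By \eqref{eq:lim}, $\lambda_{j_0|t}<\hat\lambda$ and $d_{j_0|t}<0$. Hence $d_{j|t}\le0$ for all $j\ge j_0$, and the limiting slack of $u'$ after time $j_0$ is at least $-d_{j_0|t}>0$. So $u'$ is eventually admissible on any fixed time interval. We obtain $\mathcal R_{t+1}\le\sum_{j=t+1}^{k_t-1}r_{j|t}$. The right-hand side is $\mathcal R_t-r_t$ if $\lambda_t>\hat\lambda$, and it is $0=\mathcal R_t$ otherwise. Since $r_t=0$ when $\lambda_t=\hat\lambda$, we conclude that
\begin{equation}\label{eq:fin}
\sum_{t:\,\lambda_t\ge\hat\lambda}r_t\le\mathcal R_0<\infty .
\end{equation}

\emph{Step 5: The closed loop keeps up with the reference.} We have $a_t(u_t-\hat u_t)=r_t+\hat\lambda d_t$. We show that the sum of these terms over $t<T$ is at most $o(T)$.

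Suppose first that $\lambda_t\ge\hat\lambda$ for all $t$. Let $k$ be the last time before $T$ with $s_k\le\sqrt T$, if there is one. Then $\sum_{t<k}d_t=\sum_{t<k}h_t\hat u_t+s_k-s_0\le K+\sqrt T$. At times with $s_t>\sqrt T$, (A) gives $d_t\le K/\sqrt T$. So $\sum_{t<T}d_t\le K\sqrt T$, and \eqref{eq:fin} gives the claim.

Suppose next that $\lambda_{t_0}<\hat\lambda$ for some $t_0$. Among the minimizers of $(a_j+\hat\lambda h_j)u$, let $\check u_j$ maximize $h_ju$. Then $h_ju_{j|t}\ge h_j\check u_j$ at prices below $\hat\lambda$, and $h_ju_{j|t}\le h_j\check u_j$ at all other prices. Call $t$ \emph{safe} if $s_t\ge\sum_{j=t}^lh_j\check u_j$ for all $l\ge t$. If $\lambda_t<\hat\lambda$, all prices of the plan are below $\hat\lambda$, and its admissibility shows that $t+1$ is safe. If $t$ is safe and $\lambda_t\ge\hat\lambda$, then $t+1$ is safe as well. Hence every $t>t_0$ is safe. If $d_t>0$ at a safe time, (A) gives the contradiction
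\[
0=s_t-\sum_{j=t}^{\tau-1}h_ju_{j|t}\ge h_t(\check u_t-u_t)\ge d_t>0 .
\]
Thus $d_t\le0$ for $t>t_0$. At times with $\lambda_t<\hat\lambda$, \eqref{eq:lim} gives $r_t+\hat\lambda d_t\le\lambda_td_t\le0$. The other times are covered by \eqref{eq:fin}, and the claim follows again.

With \eqref{eq:ref} we get $\sum_{t<T}a_tu_t\to-\infty$. For fixed $T$, the difference $\|x_T\|_P-\|x_0\|_P$ converges along the counterexamples to $\|e\|_P^{-1}\sum_{t<T}a_tu_t$. This limit is at least $-1$ by assumption, which is a contradiction.
\end{proof}

We now state the first main result.

\begin{theorem}[One horizon for all energy levels]\label{th:lin}
Let $J,R$ be constant, let Assumption~\ref{as} hold and let $C_0>H(\bar x)$. There are $N_0$, $K$ and $\theta\in(0,1)$ such that, for all $N\ge N_0$, $C\in[C_0,\infty]$ and $x_0\in\X_C$, the MPC closed loop of \eqref{ocp} satisfies
\begin{equation}\label{eq:main}
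\|x_t-\bar x\|\le K\|x_0-\bar x\|\,\theta^{(t-K\|x_0-\bar x\|)_+}+K\theta^N|\yr|\qquad\text{for all }t\ge0 .
\end{equation}
If $\bar x\in\Y$, the same bound holds for $\dist(x_t,\Y)$.
\end{theorem}
\begin{proof}
Consider a relaxed closed loop. By Proposition~\ref{pr:mid}, there is $K_1\ge1$ such that $\cL_t\le\cL_s$ and $\rho_s,\rho_t\ge\rho_*$ imply $\rho_t\le K_1\rho_s$. Suppose that $\rho_*\le\rho_s\le\epsilon N^2/K_1$. By induction, $\rho_t\le K_1\rho_s$ and $\cL_{t+1}\le(1-\kappa/\rho_s)\cL_t$ until $\rho_t$ drops below $\rho_*$. So within $K\rho_s$ steps, $\rho_t$ falls below $\rho_*$ or below $\rho_s/2$. Summing over successive halvings, it falls below $\rho_*$ within $K\rho_s$ steps. Each later excursion starts below $\rho_*+K$. For large $N$ it therefore stays below $\bar\rho=K_1(\rho_*+K)$.

While $\rho_t>\epsilon N^2/K_1$, Proposition~\ref{pr:high} applies with $\epsilon'=\epsilon/(2K_1)$, and $\|x_t\|_P$ is comparable to $\rho_t$. A relaxed closed loop that is in this range at time $s$ thus leaves it within $K\rho_s$ steps, and $\rho_t\le K\rho_s$ meanwhile.

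Any closed loop is relaxed after $K(\log\|z_0\|)_+$ steps, and $\|z_t\|$ grows by at most $K$ per step. Hence, if $\|z_0\|>1$, then $\|z_t\|\le K\|z_0\|$ for all $t$, and $\|z_t\|\le\bar\rho$ for $t\ge K\|z_0\|$. If $\|z_0\|\le1$, then $\|z_t\|\le\bar\rho$ for all $t$. Proposition~\ref{pr:low} and $\|z_f\|\le K|\yr|$ complete the proof.
\end{proof}

For $\yr=0$, the origin is asymptotically stable on all of $\X_C$. If $E\ne\{0\}$, the settling time $O(\|x_0\|)$ in \eqref{eq:main} has the optimal order, since no input changes $\|\Pi x\|$ by more than $O(1)$ per step.

\section{Nonlinear perturbations}\label{se:nl}
Fix a linear system that satisfies Assumption~\ref{as}. An \emph{$\varepsilon$-perturbation} is a pH system with the same $H,b,c,\yr,\U$, whose drift $F$ is $C^1$ and satisfies $\sup_x\|DF(x)-A\|\le\varepsilon$. Its plans need not be unique, and our statements hold for every selection. The drift of a perturbation can increase $\|x\|_P$, but by \eqref{eq:bal} it cannot increase $H$. What matters is therefore whether the controller supplies or extracts energy.

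\begin{definition}[Pumping index]
For a unit vector $e\in E$, let $\gamma^+(e)$ and $\gamma^-(e)$ be the largest and the smallest value of $u\,b^\top e$ among the minimizers $u\in\U$ of $u\,b^\top Pe$. Put $\Gamma^\pm(e)=\int_\T\gamma^\pm(ge)\,dg$.
\end{definition}

The functions $\gamma^\pm$ differ only where $b^\top Pe=0$. Since $\gamma^+$ is upper and $\gamma^-$ is lower semicontinuous,
\begin{equation}\label{eq:port}
\Gamma^-(e)\le\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\gamma^-(A^te),\qquad\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\gamma^+(A^te)\le\Gamma^+(e).
\end{equation}

\begin{proposition}[Nonresonant systems do not pump]\label{pr:nr}
We have $\Gamma^+(e)<0$ for all unit $e\in E$ in each of the following cases: (i) $\dim E\le2$; (ii) $\U=[-u_m,u_m]$, and the arguments in $(0,\pi)$ of the eigenvalues of $A|_E$, together with $\pi$, are rationally independent.
\end{proposition}
\begin{proof}
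The eigenvalues of $A|_E$ are simple, since there is one input, and $-1$ is not among them. So $E$ is an orthogonal sum of rotation planes and at most one fixed line. The matrix $P$ acts on the $j$-th summand as a scalar $p_j>0$. In case (i) there is at most one summand, and $\gamma^+(e)\le-\kappa|b^\top e|$ gives the claim.

In case (ii), $\T$ is the torus of independent rotations of the planes. Hence $b^\top ge=\sum_jX_j$ with independent $X_j$, which are symmetrically distributed except for the constant term of the fixed line. The function $Y=b^\top Pge=\sum_jp_jX_j$ is nonzero almost everywhere. So $\Gamma^+(e)=-u_m\sum_jI_j$, where $I_j=\int X_j\sgn Y\,dg$. For a plane, $I_j\ge0$ because $X_j$ has mean zero and $\sgn Y$ is nondecreasing in $X_j$. For the line, $I_j\ge0$ because the rest of $Y$ is symmetrically distributed. Finally, $\sum_jp_jI_j=\int|Y|\,dg>0$.
\end{proof}

The next lemma links the index to the closed loop. For $F\in C^1$ put
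\[
\varepsilon_F(\rho)=\sup_{\|x\|\ge\rho/2}\big(\|DF(x)-A\|+\|F(x)-Ax\|/\|x\|\big).
\]

\begin{lemma}[Relay limit]\label{le:relay}
Consider a sequence of pH drifts $F\in C^1$, horizons, levels $C$ and closed loops, and write $\rho=\|x_0\|$. Suppose that $N\to\infty$, $N/\rho\to0$, $N\varepsilon_F(\rho)\to0$ and $x_0/\rho\to e\in E$. Then, for each fixed $t$,
\[
\limsup\big(\|x_{t+1}\|-\|F(x_t)\|\big)\le\gamma^+(A^{t+1}e).
\]
If also $\sqrt{2C}\ge2\rho$, the lower limit is at least $\gamma^-(A^{t+1}e)$.
\end{lemma}
\begin{proof}
By induction, every trajectory from $x_0$ with inputs in $\U$ satisfies $x_k=\rho(A^ke+o(1))$, uniformly for $k\le2N$. Along the plan at time $t$, we thus have $\partial x_k/\partial u_t=A^{k-t-1}b+o(1)$ uniformly. Put $e'=A^{t+1}e$. The derivative of the supplied energy with respect to $u_t$ is $O(\rho+N)$. By the definition of $P$,
\[
\partial_{u_t}\cJ_N=2N\rho\,(b^\top Pe'+o(1)),\qquad\partial_{u_t}H(x_k)=\rho\,(b^\top e'+o(1))\quad(t<k\le t+N).
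\]
By the Fritz John conditions, every accumulation point $u$ of $u_t$ minimizes $((1-\alpha)b^\top Pe'+\alpha b^\top e')u$ over $\U$ for some $\alpha\in[0,1]$. For such minimizers, $u\,b^\top e'$ is nonincreasing in $\alpha$. Hence $u\,b^\top e'\le\gamma^+(e')$. If $\sqrt{2C}\ge2\rho$, the state constraint is inactive, so $\alpha=0$ and $u\,b^\top e'\ge\gamma^-(e')$. Finally, $\|x_{t+1}\|-\|F(x_t)\|=u_tb^\top e'+o(1)$.
\end{proof}

\begin{theorem}[Persistence and loss of a single horizon]\label{th:nl}
Let the linear system satisfy Assumption~\ref{as}, and let $C_0,K,\theta$ be as in Theorem~\ref{th:lin}.

(a) Suppose that $\Gamma^+(e)<0$ for all unit $e\in E$. For every sufficiently large $N$ and every $\delta>0$ there is $\varepsilon>0$ such that, for all $\varepsilon$-perturbations, all $C\in[C_0,\infty]$ and all $x_0\in\X_C$,
\[
\limsup_{t\to\infty}\|x_t-\bar x\|\le K\theta^N|\yr|+\delta .
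\]
If $\yr=0$, then $\varepsilon$ can be chosen such that the origin is asymptotically stable on each $\X_C$.

(b) Suppose that $\Gamma^-(e_*)>0$ for some unit $e_*\in E$. For every $\varepsilon>0$ there are an $\varepsilon$-perturbation and a constant $\Lambda$ such that, for all $N\ge\Lambda$ and $C\in[8\Lambda^2N^2,\infty]$, every closed loop from $x_0=\Lambda Ne_*$ satisfies
\begin{equation}\label{eq:fail}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}|c^\top x_t-\yr|^2\ge N^2 .
\end{equation}
If $C=\infty$, then $\liminf_{t\to\infty}\|x_t\|/t>0$. The perturbation has smooth $J(x),R(x)$, coincides with the linear system for $\|x\|\le1/\varepsilon$, and is lossless if $R=0$.
\end{theorem}
\begin{proof}
(a) We claim that there is $M$ with the following property. If $N\ge M$, $N\varepsilon\le1/M$ and $\|x_0\|\ge MN$, then $\|x_t\|\le\|x_0\|-1/M$ for some $t\le M$. Otherwise, take counterexamples with $M\to\infty$ and $x_0/\|x_0\|\to e$. Then $x_t/\|x_0\|\to A^te$. If $e\notin E$, then $\|A^te\|<1$ for some $t$, a contradiction. If $e\in E$, then Lemma~\ref{le:relay} and $\|F(x)\|\le\|x\|$ give $\limsup(\|x_T\|-\|x_0\|)\le\sum_{t=1}^T\gamma^+(A^te)$. By \eqref{eq:port} this is negative for some $T$, again a contradiction.

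Fix $N\ge\max\{M,N_0\}$. The norm grows by $O(1)$ per step. By the claim, every closed loop therefore eventually stays in a ball $\mathcal B$ that is independent of $C$ and of $\varepsilon\le1/(MN)$.

Now let $\varepsilon_i\to0$, $C_i\to C$ and $\X_{C_i}\ni x^i\to x$. Limits of admissible inputs are admissible for the linear problem at $(x,C)$. Conversely, the inputs that are strictly feasible after the initial forced steps are dense in its feasible set. Each of them is admissible for large $i$, because $u=0$ is admissible for every pH system. So the optimal inputs converge to the unique linear optimum. Consequently, on any fixed time interval, perturbed and linear closed loops from $\mathcal B\cap\X_C$ are close for small $\varepsilon$, uniformly in $C$ and the initial state. By \eqref{eq:main}, there is $T$ such that all these linear closed loops are within $K\theta^N|\yr|+\delta/2$ of $\bar x$ at time $T$. Applying this with initial state $x_t\in\mathcal B$ proves the first assertion.

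Let $\yr=0$. For small $x$, the optimal input $u^*$ of the linear problem is unconstrained and linear in $x$, and its closed-loop matrix is Schur stable by \eqref{eq:main}. The perturbed and the linear cost differ by at most $K_N\varepsilon(\|x\|+\|u\|)^2$, where $K_N$ may depend on $N$. By strong convexity of the linear cost, every perturbed minimizer satisfies $\|u-u^*\|\le K_N\sqrt\varepsilon\|x\|$ for small $\varepsilon$. The origin is thus exponentially stable on a neighborhood that is independent of $C$ and of small $\varepsilon$. Choose $\delta$ below its radius.

(b) The orbit $\mathcal O=\T e_*$ is a compact smooth submanifold of the unit sphere, and $\Gamma^->0$ on it. There is $M$ such that the conditions
\begin{equation}\label{eq:grow}
\begin{gathered}
N\ge M,\qquad MN\le\rho=\|x_0\|\le\tfrac12\sqrt{2C},\qquad N\varepsilon_F(\rho)\le1/M,\\
\dist(x_0/\rho,\mathcal O)\le1/M,\qquad\|x_t\|-\|F(x_t)\|\le1/M\quad(t<M)
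\end{gathered}
\end{equation}
imply $\|x_t\|\ge\rho+1/M$ for some $t\le M$. Indeed, along counterexamples with $M\to\infty$ and $x_0/\rho\to e\in\mathcal O$, Lemma~\ref{le:relay} gives $\liminf(\|x_T\|-\rho)\ge\sum_{t=1}^T\gamma^-(A^te)$. By \eqref{eq:port}, this is positive for some $T$.

We now add a rotation that keeps the direction of the state near $\mathcal O$. Let $d(x)$ be the angle between $x$ and $\mathcal O$. Choose $\eta\le1/(4M)$ such that the point $e(x)\in\mathcal O$ nearest to $x/\|x\|$ is smooth where $d(x)<3\eta$. Let $\chi$ be the product of two smooth cutoffs. The first depends on $x/\|x\|$, equals one for $d\le\eta$ and vanishes for $d\ge2\eta$. The second depends on $\|x\|/r_0$, vanishes for $\|x\|\le r_0$ and equals one for $\|x\|\ge2r_0$. For constants $r_0\ge\beta>0$ define
\[
\Omega(x)=\frac{\beta\chi(x)}{\|x\|^2}\big(e(x)x^\top-xe(x)^\top\big),\qquad A(x)=A\exp\Omega(x),\qquad F(x)=A(x)x .
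\]
Then $\|F(x)-Ax\|\le K$ and $\|DF(x)-A\|\le K/\|x\|$, with $K$ independent of $r_0$. For large $r_0\ge1/\varepsilon$, we get $\sup\|DF-A\|\le\varepsilon$, and $A(x)+I$ is invertible. Since $A(x)$ is a contraction, the formula $J(x)-R(x)=2(A(x)-I)(A(x)+I)^{-1}$ defines smooth pH data with drift $F$. If $A$ is orthogonal, then $R(x)=0$.

Let $d=d(x)\le\eta$ and $\|x\|\ge2r_0$. The matrix $\exp\Omega(x)$ turns $x$ towards $e(x)$ by the angle $\beta\sin d/\|x\|\le d$. Multiplication by $A$ does not increase the angle to $\mathcal O$, because $A$ is a contraction and $A^\top Ae(x)=e(x)$. The input changes the angle by at most $K_2/\|x\|$, where $K_2$ depends only on $b$ and $\U$. With $\beta=2K_2/\eta$, every $u\in\U$ thus gives
\[
d(F(x)+bu)\le\Big(1-\frac{\beta}{2\|x\|}\Big)d+\frac{K_2}{\|x\|}\le\eta .
\]
The rotation multiplies $(I-\Pi)x$ by a scalar in $[0,1]$. Hence, as long as a trajectory from $\Lambda Ne_*$ has norm at least $2r_0$, it satisfies $d(x_t)\le\eta$ and $\|(I-\Pi)x_t\|\le K$. In particular $\|x_t\|-\|F(x_t)\|\le K/\|x_t\|$, and $\|x_t\|$ changes by $O(1)$ per step.

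Take $\Lambda$ large, and note that $\sqrt{2C}\ge4\Lambda N$. Then \eqref{eq:grow} holds from every time with $\Lambda N\le\|x_t\|\le\frac12\sqrt{2C}$. If $\|x_t\|>\frac12\sqrt{2C}$, then $\|x_{t+1}\|\ge\Lambda N$. By induction, the times with $\|x_t\|\ge\Lambda N$ have gaps of at most $M$, and $\|x_t\|\ge\Lambda N/2\ge2r_0$ for all $t$. If $C=\infty$, the norm gains at least $1/M$ in each of a succession of blocks of at most $M$ steps, so it grows linearly.

Finally, $\sum_{k<n}|c^\top A^ky|^2\ge\kappa\|y\|^2$ for $y\in E$, since $P$ is positive definite on $E$. As $x_{t+k}=A^k\Pi x_t+O(1)$ for $k<n$, the left-hand side of \eqref{eq:fail} is at least $\kappa\Lambda^2N^2-K$. This exceeds $N^2$ for large $\Lambda$.
\end{proof}

\begin{remark}[Stabilizability is not lost]\label{re:one}
For $N=1$, \eqref{ocp} minimizes $\|F(x)+bu\|$, so $H$ does not increase. Where $H$ stays constant, $u=0$ and $b^\top F(x)=0$, and hence $x_{t+1}=A_dx_t+O(\varepsilon\|x_t\|)$. By LaSalle's principle, horizon one globally stabilizes the origin of every $\varepsilon$-perturbation with small $\varepsilon$. The divergence in (b) is thus caused by the longer prediction.
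\end{remark}

\section{Examples}\label{se:ex}
\subsection{Example 1: Linear pH system}
The linear example of \cite[Section 4.1]{SSFW} has $\U=[-5,5]$, $\yr=1$ and
\[
J-R=\begin{bmatrix}-1&1&1\\1&-1&-1\\-1&1&0\end{bmatrix},\qquad b=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad c=\begin{bmatrix}0\\1\\1\end{bmatrix}.
\]
The eigenvalues of $J-R$ are $0$ and $-1\pm i$. The space $E$ is spanned by $(1,1,0)^\top$, which is not orthogonal to $b$, so the system is stabilizable. The kernel of $G$ is spanned by $z=(-2,-1,1)^\top$, and $Az=(-1,-2,1)^\top$. The last two rows of $\omega z=Az+bv$ are incompatible, so Assumption~\ref{as}(ii) holds. Moreover, $\bar x=(1,1,0)^\top\in\Y$ and $\bar u=0$.

For any $C_0>1$, Theorem~\ref{th:lin} gives one horizon for all $C\ge C_0$, although the time needed to reach $\bar x$ from $\X_C$ grows at least like $\sqrt C$. Since $\dim E=1$, Theorem~\ref{th:nl}(a) applies as well.

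\subsection{Example 2: A resonant system that pumps}
Let $A(x_1,x_2,x_3)^\top=(x_3,x_1,x_2)^\top$. This is the lossless pH system with $J=2(A-A^\top)$ and $R=0$. Take $b=(1,0,0)^\top$, $c=(2,-1,0)^\top$, $\U=[-1,1]$ and $\yr=0$. The pair $(A,b)$ is controllable. The equations $\omega z=Az+bv$ and $c^\top z=0$ give $(2\omega-1)z_2=0$, so $(z,v)=0$ if $|\omega|=1$. Thus Assumption~\ref{as} holds. We compute
\[
P=\frac13\begin{bmatrix}5&-2&-2\\-2&5&-2\\-2&-2&5\end{bmatrix},\qquad e_*=\frac19\begin{bmatrix}7\\4\\4\end{bmatrix},\qquad Pe_*=\frac1{27}\begin{bmatrix}19\\-2\\-2\end{bmatrix}.
\]
During one period, the relay lowers the large coordinate and raises the two small ones. This reduces the mean tracking error but adds energy:
\[
\Gamma^\pm(e_*)=\frac13\cdot\frac{-7+4+4}9=\frac1{27}>0 .
\]
For the linear system, every large horizon is stabilizing at all levels $C\ge C_0$. Theorem~\ref{th:nl}(b) and Remark~\ref{re:one} give an arbitrarily small lossless perturbation that behaves differently. For $C=\infty$, horizon one is globally stabilizing, whereas every large horizon has a closed loop with unbounded energy. For finite $C$, all horizons with $\Lambda\le N\le\sqrt{C/8}/\Lambda$ fail.

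\section{Conclusion}\label{se:con}
For linear pH systems under Assumption~\ref{as}, the horizon of energy-optimal MPC need not grow with the energy level, even when the energy constraint is active. A negative pumping index makes this property robust to small nonlinear pH perturbations. A positive index allows arbitrarily small perturbations for which all long horizons up to order $\sqrt C$ fail.

The threshold $N_0$ comes from a compactness argument and is not explicit, and the size $\varepsilon$ in Theorem~\ref{th:nl}(a) depends on $N$. We have not decided the borderline case in which $\Gamma^-\le0$ everywhere but $\Gamma^+\ge0$ somewhere. Zeros on the unit circle, several inputs and non-quadratic Hamiltonians are also not covered.

\begin{thebibliography}{99}\small
\bibitem{SJ} A. van der Schaft, D. Jeltsema, Port-Hamiltonian systems theory: An introductory overview, Found. Trends Syst. Control 1 (2014).
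\bibitem{SPFWM} M. Schaller, F. Philipp, T. Faulwasser, K. Worthmann, B. Maschke, Control of port-Hamiltonian systems with minimal energy supply, Eur. J. Control 62 (2021).
\bibitem{MMMN} A. Moreschini, M. Mattioni, S. Monaco, D. Normand-Cyrot, Discrete port-controlled Hamiltonian dynamics and average passivation, Proc. IEEE CDC, 2019.
\bibitem{SSSW} A. Sarkar, V. K. Singh, M. Schaller, K. Worthmann, Energy-optimal control of discrete-time port-Hamiltonian systems, IEEE Control Syst. Lett. (2025).
\bibitem{KKB} L. K\"onitzer, J. Kirchhoff, T. Berger, Funnel MPC for port-Hamiltonian systems, arXiv:2611.08015 (2026).
\bibitem{SSFW} V. K. Singh, M. Schaller, T. Faulwasser, K. Worthmann, Energy-optimal predictive control of discrete-time port-Hamiltonian systems: Closed-loop practical stability, arXiv:2609.25920 (2026).
\bibitem{GMTT} G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, Model predictive control: For want of a local control Lyapunov function, all is not lost, IEEE Trans. Automat. Control 50 (2005).
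\bibitem{BGW} A. Boccia, L. Gr\"une, K. Worthmann, Stability and feasibility of state constrained MPC without stabilizing terminal constraints, Systems Control Lett. 72 (2014).
\bibitem{Gr} L. Gr\"une, Economic receding horizon control without terminal constraints, Automatica 49 (2013).
\bibitem{GS} L. Gr\"une, M. Stieler, Asymptotic stability and transient optimality of economic MPC without terminal conditions, J. Process Control 24 (2014).
\bibitem{PSFL} M. Perez, I. Sanchez, F. Fele, D. Limon, On the recursive feasibility and stability of MPC without terminal constraints, arXiv:2611.23017 (2026).
\bibitem{JDY} A. Jadbabaie, C. De Persis, T.-W. Yoon, A globally stabilizing receding horizon controller for neutrally stable linear systems with input constraints, Proc. IEEE CDC, 2002.
\bibitem{KYJD} J.-S. Kim, T.-W. Yoon, A. Jadbabaie, C. De Persis, Input-to-state stable finite horizon MPC for neutrally stable linear discrete-time systems with input constraints, Systems Control Lett. 55 (2006).
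\bibitem{Ra} A. Rantzer, On the Kalman--Yakubovich--Popov lemma, Systems Control Lett. 28 (1996).
\bibitem{DGSW} T. Damm, L. Gr\"une, M. Stieler, K. Worthmann, An exponential turnpike theorem for dissipative discrete time optimal control problems, SIAM J. Control Optim. 52 (2014).
\bibitem{GZ} L. Gr\"une, M. Zanon, Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs, Automatica 187 (2026) 112870.
\bibitem{MH} F. Modigliani, F. E. Hohn, Production planning over time and the nature of the expectation and planning horizon, Econometrica 23 (1955).
\bibitem{SHMA} L. Schwenkel, A. Hadorn, M. A. M\"uller, F. Allg\"ower, Linearly discounted economic MPC without terminal conditions for periodic optimal operation, arXiv:2205.03118 (2022).
\end{thebibliography}
\end{document}
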